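\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Scan Complexity of Exact Data Reduction\\ for SVM and Least Absolute Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening shrinks a support vector machine (SVM) or a least absolute deviations regression (LAD) without changing its solution. We ask how many scans of the data are needed to reach the exact solution when $n$ instances in dimension $d$ must be handled with memory about $n^{1/r}$. For linear programming and the hard-margin SVM, $O(dr)$ scans are known to suffice. We prove that LAD and the soft-margin SVM are exponentially harder. Our results are: (1) for every fixed $d$, LAD takes $\Theta(r^d)$ scans; (2) both problems take $r^{\Theta(d)}$ scans when $r\ge d^2$, and $d^{\Theta(r)}$ scans when $d\ge r^2$; (3) with one more dimension, the same lower bounds hold for safely discarding just $1\%$ of the instances. The lower bounds apply to all randomized algorithms. The upper bound $d^{O(r)}$ comes from a new reduction rule that combines variational inequalities with the Forster transform.
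\end{abstract}

\section{Introduction}

The support vector machine (SVM) and least absolute deviations regression (LAD) both minimize a sum of losses that have one kink each. If we know on which side of its kink an instance lies at the optimum, its loss becomes linear and can be merged with the other linear terms. The problem then gets smaller while its solution stays the same. This kind of exact data reduction is most useful when the data set does not fit in memory, and in that setting the main cost is the number of scans.

Safe screening was introduced for features by El Ghaoui et al.\ \cite{EVR} and for SVM instances by Ogawa et al.\ \cite{OST}. Wang, Wonka and Ye \cite{WWY} treated SVM and LAD together. Their DVI rule uses variational inequalities and the solution at a smaller regularization parameter to discard instances in one scan. Later rules use the duality gap \cite{FGS}. These rules work well in experiments, but they do not guarantee that anything is discarded.

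Guarantees are known for related problems. Building on Clarkson's algorithm \cite{Cla}, Assadi, Karpov and Zhang \cite{AKZ} solve linear programs and the hard-margin SVM exactly with $O(dr)$ scans and memory about $n^{1/r}$. This improved the $O(r^{d-1})$ scans of Chan and Chen \cite{CC}. They also prove an $\Omega(r)$ lower bound for linear programs in the plane, and they note that their algorithm is not effective for the soft-margin SVM. For the median, which is a one-dimensional LAD problem, the answer is $\Theta(r)$ \cite{MP,GM}. Other streaming results for SVM concern approximate solutions \cite{ABLMW,CGW}. We know of no earlier lower bound on scans for SVM or LAD that is superlinear in $r$ or superpolynomial in $d$.

In this paper, we show that Clarkson's theorem has no analogue for these problems. With memory about $n^{1/r}$, the number of scans for LAD lies between
\[
\binom{d+r-1}{d}\qquad\text{and}\qquad \min\bigl\{(4d^3r)^d,\ (dr)^{O(r)}\bigr\}.
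\]
For SVM the same holds with $d-1$ in place of $d$ in the lower bound. In particular, no algorithm with memory polynomial in the dimension and the bit length can use only $\poly(d,\log n)$ scans. The lower bounds extend to every safe screening rule that discards $1\%$ of the data.

The main technical step is to fit a pointer chase of length $\binom{d+r}{d}$ into $d$ dimensions. Each pointer is passed on through the gradient of the loss. Because so many steps share so few dimensions, the instances that matter are strongly correlated, and we hide these correlations with random masks. Reductions from pointer chasing \cite{NW} to selection are standard \cite{GM}, and our analysis of the masks uses the principle behind Shamir's hide-and-seek problem \cite{Sha}. The bound $(4d^3r)^d$ adapts prune-and-search \cite{Meg,Zem,CC}. The bound $(dr)^{O(r)}$ uses the Forster transform \cite{For}. Hopkins et al.\ \cite{HKLM} applied that transform to the hyperplanes of an arrangement for point location; we apply it to the candidate solutions.

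Section~\ref{sec:basics} gives the model and the main theorem. Sections~\ref{sec:estimate} and~\ref{sec:rules} develop the reduction rules. Sections~\ref{sec:lad} and~\ref{sec:svm} prove the lower bounds for LAD and SVM, and Section~\ref{sec:conclusion} concludes. Three technical lemmas are proved in the appendix.

\medskip\noindent{\bf Notations:} We write $[t]_+=\max\{t,0\}$ and denote the standard basis vectors by $e_i$. An affine function \emph{crosses} a convex set if it takes both a positive and a negative value there. A hyperplane crosses a set if its defining function does.

\section{Basics and Motivations}\label{sec:basics}

Following \cite{WWY}, we consider data $(x_i,y_i)\in\R^d\times\R$, $i=1,\dots,n$, a parameter $C>0$, and the problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\ f(w)=\frac12\|w\|^2+C\sum_{i=1}^n\varphi(h_i(w)),
\qquad \varphi(t)=\max_{\theta\in[\alpha,\beta]}\theta t .
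\end{equation}
For LAD, $[\alpha,\beta]=[-1,1]$ and $h_i(w)=y_i-\ip{x_i}{w}$. For SVM, $[\alpha,\beta]=[0,1]$, $y_i=\pm1$, and $h_i(w)=1-\ip{\bar x_i}{w}$ with $\bar x_i=y_ix_i$. We denote the unique minimizer by $w^*$.

The input has \emph{bit length} $L$ if all data entries are multiples of $2^{-L}$ of absolute value at most $2^L$, and $C$ is a ratio of $L$-bit integers. We always take $L\ge\max\{2,\log_2 n\}$.

\begin{definition}
An algorithm with memory $S$ knows $n,d,L,C$ and scans the instances in a fixed order, keeping a state of $S$ bits. The next state may be any function of the current state, the current instance, its position, the scan number and the random coins. The output is a function of the final state and the coins. The algorithm \emph{solves} (\ref{eq:problem}) if on every input it outputs $w^*$ with probability at least $2/3$.
\end{definition}

An instance with $h_i(w^*)\ne0$ is a non-support vector. Discarding it requires knowing the sign of $h_i(w^*)$.

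\begin{definition}
A \emph{screening rule} is an algorithm whose output is a test. Given an instance and its position $i$, the test either keeps the instance or declares a sign for $h_i(w^*)$. The rule is \emph{effective} if on every input, with probability at least $2/3$, all declared signs are correct and, provided at least $99\%$ of the instances are non-support vectors, at least $n/100$ signs are declared.
\end{definition}

Let $P_{\rm LAD}(d,r)$ be the least number of scans with which LAD in dimension $d$ can be solved, for all $n$ and $L$, with memory $n^{1/r}L^{O(1)}$. Here the exponent of $L$ may depend on $d$ and $r$. Define $P_{\rm SVM}(d,r)$ in the same way. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for all $d,r\ge2$,
\[
\binom{d+r-1}{d}\le P_{\rm LAD}(d,r),\qquad
\binom{d+r-2}{d-1}\le P_{\rm SVM}(d,r),
\]
and both quantities are at most $\min\{(4d^3r)^d,(dr)^{cr}\}$. Consequently $P_{\rm LAD}(d,r)=\Theta(r^d)$ for every fixed $d$. Both quantities are $r^{\Theta(d)}$ for $r\ge d^2$ and $d^{\Theta(r)}$ for $d\ge r^2$.
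\end{theorem}

The model does not charge for computation between instances. This strengthens the lower bounds, but it means that the upper bounds say nothing about running time. For fixed $d$ and $r$, the hard inputs have $L=O(\log n)$. In general, an input that forces $T$ scans has $L=O(T^3\log n)$. Some polynomial growth in $T$ is unavoidable, since the ellipsoid method solves (\ref{eq:problem}) with $\poly(d,L)$ scans and memory.

\section{Estimation of the Optimal Solution}\label{sec:estimate}

In this section, we show how solutions on small regions locate the solution on a large one. Call a rational number, vector or inequality \emph{short} if it can be written with $\poly(d,L)$ bits.

We first remove the kinks. The point $w^*$ minimizes a strictly convex quadratic with short coefficients over a closed cell of the arrangement $\{h_i=0\}$. It therefore minimizes this quadratic over an affine subspace defined by at most $d$ short equations, and is short by Cramer's rule. Let $f_\tau$ be obtained from $f$ by replacing $\varphi$ with
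\[
\varphi_\tau(t)=\max_{\theta\in[\alpha,\beta]}\bigl(\theta t-\tau\theta^2/2\bigr).
\]
The function $f_\tau$ is convex and differentiable, and $f-Cn\tau/2\le f_\tau\le f$. By strong convexity, its minimizer is within $\sqrt{Cn\tau}$ of $w^*$. For a suitable $\tau=2^{-\poly(d,L)}$, rational rounding therefore recovers $w^*$. So it suffices to minimize $f_\tau$. Since $\frac12\|w\|^2\le f_\tau(w)$ and $f_\tau(0)\le2^{O(L)}$, the minimizer lies in a known cube $\Omega_0$ of side $2^{O(L)}$.

For a nonempty polytope $\Omega\subseteq\Omega_0$, let $w(\Omega)$ minimize $f_\tau$ on $\Omega$. Let $\mathcal A(\Omega)$ be the multiset of those functions $h_i-\tau\alpha$ and $h_i-\tau\beta$ that cross $\Omega$. If neither function of instance $i$ crosses $\Omega$, its loss is a single quadratic polynomial on $\Omega$. We can then add it to a running sum and discard the instance. In particular,
\begin{equation}\label{eq:base}
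\text{if $|\mathcal A(\Omega)|\le2$, then one scan computes $w(\Omega)$.}
\end{equation}
If $\Omega$ is defined by short inequalities, then $w(\Omega)$ is short, by the argument used for $w^*$. One more scan computes the gradient at $w(\Omega)$.

As in \cite{WWY}, variational inequalities turn one solution into information about another.

\begin{lemma}\label{lem:cut}
Let $\Delta$ be a polyhedron. Suppose that $\Omega\cap\Delta$ is empty, or that we know $v=w(\Omega\cap\Delta)$ and $g=\nabla f_\tau(v)$. Without a further scan, we can find either $w(\Omega)$ or an affine function $\psi$ with $\psi\ge0$ on $\Delta$ and $\psi(w(\Omega))<0$.
\end{lemma}

\begin{proof}
If the intersection is empty, separate $\Omega$ strictly from $\Delta$. If $\ip{g}{w-v}\ge0$ on $\Omega$, then $v=w(\Omega)$. Otherwise $f_\tau(w(\Omega))<f_\tau(v)$, so $\ip{g}{w(\Omega)-v}<0$. The variational inequality $\ip{g}{w-v}\ge0$ holds on $\Omega\cap\Delta$. By Farkas' lemma, $g=g_1+g_2$ with $\ip{g_1}{w-v}\ge0$ on $\Omega$ and $\ip{g_2}{w-v}\ge0$ on $\Delta$. Take $\psi(w)=\ip{g_2}{w-v}$.
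\end{proof}

We choose $\Delta$ by sampling. Put $D=d+1$. In one scan, draw $N$ independent uniform elements of $\mathcal A(\Omega)$, if it is nonempty. Let $G$ consist of these functions, the $2d$ functions whose nonnegativity defines $\Omega_0$, and the constant $1$. The arrangement of $G$ divides $\Omega_0$ into closed faces. A \emph{test region} is the convex hull of at most $2D^2$ vertices of one closed face. Its vertices and defining inequalities are short, with a bound that does not depend on $\Omega$.

\begin{lemma}\label{lem:net}
Let $1\le b\le n$ and let $p$ be a polynomial. For some $N=b\cdot\poly(d,L)$, with probability at least $1-2^{-p(d,L)}$, every test region $\Delta$ satisfies $|\mathcal A(\Omega\cap\Delta)|\le|\mathcal A(\Omega)|/b$.
\end{lemma}

\begin{proof}
The sets $\{h:h(v)h(v')<0\}$, for $v,v'\in\R^d$, have VC dimension $O(d)$. By the $\varepsilon$-net theorem \cite{HW}, $O(\varepsilon^{-1}(d\log(d/\varepsilon)+p(d,L)))$ samples hit every such set of density at least $\varepsilon$ with the stated probability. Take $\varepsilon=1/(4D^4b)$. No sampled function strictly separates two vertices of a test region. Every function that crosses the region strictly separates one of its at most $4D^4$ pairs of vertices.
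\end{proof}

There are exponentially many test regions. The next lemma, proved in Appendix~\ref{app:search}, shows that an adaptive search needs only a few of them.

\begin{lemma}\label{lem:search}
Let $W\subseteq\Omega_0$ be a nonempty finite set of rational points, and let $\ell\ge1$. Suppose that $|h(w)|\in\{0\}\cup[2^{-\ell},2^\ell]$ for all $h\in G$ and $w\in W$. Then $G$ and $W$ determine a rooted tree of depth $O(D^3\log(D|G|\ell))$ and degree $D^{O(D)}$, a test region at each node, and a rule with the following property.

Fix $w\in W$ and start at the root. Whenever the rule is given an affine $\psi$ that is nonnegative on the current test region and negative at $w$, it moves to a child of the current node. The rule sees $\psi$ but not $w$.
\end{lemma}

The walk cannot continue past a leaf. Hence, if $w(\Omega)\in W$ and we apply Lemma~\ref{lem:cut} at every node visited, one of these applications returns $w(\Omega)$.

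\section{The Proposed Reduction Rules}\label{sec:rules}

We now give two recursive rules. We may assume that $d,L\le n$, since otherwise the input fits in $\poly(d,L)$ bits. We may also assume that $r\le\lceil\log_2n\rceil$, since $n^{1/r}\le2$ from that value on. Each rule draws at most $2^{\poly(d,L)}$ sets $G$. We choose $N$ so that, with probability at least $2/3$, the conclusion of Lemma~\ref{lem:net} holds for all of them, and we argue on this event.

\begin{theorem}\label{thm:upperA}
Problem (\ref{eq:problem}) can be solved with $(2dr)^{O(r)}$ scans and memory $n^{1/r}\poly(d,L)$.
\end{theorem}

\begin{proof}
Let $b=n^{1/(2r)}$ and start from $\Omega_0$. To compute $w(\Omega)$, sample $G$ and follow the tree of Lemma~\ref{lem:search}, computing $w(\Omega\cap\Delta)$ recursively at each node. At recursion depth $2r$ we have $|\mathcal A(\Omega)|\le2n/b^{2r}=2$, so (\ref{eq:base}) applies.

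Every $\Omega$ is the intersection of $\Omega_0$ with at most $2r$ test regions. Thus one polynomial bounds the bit length of every $w(\Omega)$. Let $W$ consist of all points of $\Omega_0$ within this bound. Then $\ell=\poly(d,L)$, and the tree has depth $O(D^3\log n)$.

To remove the factor $\log n$, we descend $k$ levels per round by solving the subproblems at all nodes of the next $k$ levels in parallel. The degree is $D^{O(D)}$, so we can choose $k\ge1$ with $k=\Omega(\log n/(r^2D\log D))$ such that a round has at most $n^{1/(4r^2)}$ subproblems. A call then takes $M=O(r^2D^4\log D)$ rounds.

Let $p_i$ and $s_i$ be the scans and memory of a call with $i$ recursion levels below it. A call stores $\Omega$, $G$, its path in the tree, and the results of the current round. Hence $p_0=1$, $s_0=\poly(d,L)$, and
\[
p_i\le1+M(p_{i-1}+1),\qquad
s_i\le n^{1/(4r^2)}\bigl(s_{i-1}+\poly(d,L)\bigr)+b\poly(d,L).
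\]
This gives $p_{2r}\le(3M)^{2r}$ and $s_{2r}\le n^{1/r}\poly(d,L)$.
\end{proof}

The second rule recurses on the dimension, as in \cite{Meg,CC}.

\begin{theorem}\label{thm:upperB}
Problem (\ref{eq:problem}) can be solved with $(4d^3r)^d$ scans and memory $n^{1/r}(dL)^{O(d^3)}$.
\end{theorem}

\begin{proof}
Let $k=d^3r$ and $b=n^{1/k}$. If $\Omega$ is a point, return it. Otherwise perform the following round $k$ times and then apply (\ref{eq:base}).

Sample $G$. The vertices of its arrangement span at most $|G|^{d^2}$ hyperplanes. For each such hyperplane $\Pi$ that crosses $\Omega$, compute $w(\Omega\cap\Pi)$ recursively, all in parallel. Lemma~\ref{lem:cut} either returns $w(\Omega)$, and we stop, or gives a function $\psi$ that is nonnegative, and hence constant, on $\Pi$. This function identifies the side of $\Pi$ that contains $w(\Omega)$.

Intersecting $\Omega$ with these closed halfspaces gives a polytope $\Omega'\ni w(\Omega)$ that no spanned hyperplane crosses. A relative interior point of $\Omega'$ lies in a $d$-simplex $\Delta$ spanned by vertices of one cell. No facet hyperplane of $\Delta$ crosses $\Omega'$, so $\Omega'\subseteq\Delta$. Replace $\Omega$ by $\Omega\cap\Delta$. Since $\Delta$ is a test region, $|\mathcal A(\Omega)|$ falls by a factor of at least $b$.

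Each recursive call lowers $\dim\Omega$. The scans in dimension $j$ satisfy $p_0=0$ and $p_j\le k(p_{j-1}+2)+1$, so $p_d\le(4k)^d$. The memory is $|G|^{d^3}\poly(d,L)=n^{1/r}(dL)^{O(d^3)}$.
\end{proof}

\section{Lower Bounds for LAD}\label{sec:lad}

In this section and the next, $d,r,S,n$ are positive integers such that
\begin{equation}\label{eq:regime}
S\le10^{-11}\,T^{-9}\,n^{1/r},\qquad\text{where } T=\binom{d+r}{d}.
\end{equation}

The hard input consists of $T$ tables. Table $t$ describes a family of nearly parallel slabs. A linear term in the objective selects one slab, and the tilt of its two walls supplies the linear term that selects a slab of table $t+1$. This works only if all selected slabs have a common point. Section~\ref{sec:tree} constructs directions that allow such a point, Section~\ref{sec:tables} hides it, and Section~\ref{sec:data} builds the data.

\subsection{A tree of scales}\label{sec:tree}

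Consider the binary tree whose root has type $(d,r)$. A node of type $(j,k)$ is a leaf if $jk=0$. Otherwise it has \emph{label} $j$, a left child of type $(j-1,k)$ and a right child of type $(j,k-1)$. By Pascal's rule there are $T$ leaves. Number them $1,\dots,T$ from left to right. Number the internal nodes $1,\dots,T-1$ so that node $s$ is the lowest common ancestor of leaves $s$ and $s+1$, and let $j(s)$ be its label.

Let $J(t)$ be the set of nodes at which the path from the root to leaf $t$ turns right. Then $|J(t)|\le r$, $J(1)=\emptyset$, and
\[
\max J(t+1)=t,\qquad J(t+1)\subseteq J(t)\cup\{t\},\qquad
J(t)\cap[1,s]=J(s+1)\ \text{ for } s\in J(t).
\]
For $s\in J(t)$, let $s^-$ be the preceding element of $J(t)\cup\{0\}$.

Define $H(j,k)=0$ when $jk=0$, and otherwise
\[
g(j,k)=H(j-1,k)+H(j-1,k-1)+1,\qquad H(j,k)=H(j,k-1)+g(j,k).
\]
Give each internal node of type $(j,k)$ the weight $g(j,k)$. Let $c_i(t)$ be the total weight of the nodes $s<t$ with label $i$, and put
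\[
H=H(d,r),\qquad E(t,s)=c_{j(s)}(t)-c_{j(s)}(s).
\]
The following lemma is proved in Appendix~\ref{app:scales}.

\begin{lemma}\label{lem:scales}
We have $0\le c_i(t)\le H\le T^2$. Moreover, $1\le E(t,s)\le H$ for $s<t$, and $E(t,s)\le0$ for $s\ge t$. If $s\in J(t)$, $s^-<s'<t$ and $s'\ne s$, then $E(t,s')<E(t,s)$.
\end{lemma}

\subsection{The hidden tables}\label{sec:tables}

Set
\[
B=10^7ST^8,\qquad K=200BT^3,\qquad Q=K^H.
\]
The \emph{secret} $\omega$ consists of independent uniform digits $a_1,\dots,a_T\in\{0,\dots,B-1\}$ and masks $m_1,\dots,m_{T-1}\in\{0,\dots,Q-1\}$. Define
\[
\xi_s=\frac1B\Bigl(a_s+\frac{m_s}{2Q}\Bigr)\in[0,1),\qquad
w^\circ=\sum_{s=1}^{T-1}K^{-c_{j(s)}(s)}\xi_s\,e_{j(s)},\qquad
u_t=\sum_{i=1}^dK^{c_i(t)}e_i .
\]
The point $w^\circ$ will lie in all the selected slabs. The directions $u_t$ do not depend on $\omega$, and
\begin{equation}\label{eq:projection}
\ip{u_t}{w^\circ}=\sum_{s=1}^{T-1}K^{E(t,s)}\xi_s .
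\end{equation}
For $s\in J(t)$, define the offset
\[
\delta_{t,s}=\Bigl\lfloor 2QB\sum_{s^-<s'<s}K^{E(t,s')-E(t,s)}\xi_{s'}\Bigr\rfloor .
\]
It depends only on $\omega_{<s}:=(a_{s'},m_{s'})_{s'<s}$. By Lemma~\ref{lem:scales}, $\delta_{t,s}\le2QBT/K=Q/(100T^2)$. Call $\omega$ \emph{regular} if $m_s+\delta_{t,s}<Q$ for all $t$ and all $s\in J(t)$. By a union bound, $\omega$ is regular with probability at least $0.99$.

The set of \emph{keys} of table $t$ is $\mathcal K_t=\{0,\dots,B-1\}^{J(t)}$, ordered lexicographically with the smallest position most significant. The \emph{true key} is $\kappa^t=(a_s)_{s\in J(t)}$. Table $t$ has the cells
\[
V_t(\kappa)\in\{0,\dots,B-1\}\quad(\kappa\in\mathcal K_t),\qquad
Z_{t,s}(\kappa)\in\{0,\dots,Q-1\}\quad(s\in J(t),\ \kappa\in\mathcal K_{s+1}).
\]
Given $\omega$, all cells are independent and uniform, except for the \emph{planted} cells
\begin{equation}\label{eq:plant}
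V_t(\kappa^t)=a_t,\qquad Z_{t,s}(\kappa^{s+1})=(m_s+\delta_{t,s})\bmod Q .
\end{equation}

The cells $V_t$ form a pointer chase. The planted cells $Z_{t,s}$ are correlated across tables and could give the path away. The next lemma, proved in Appendix~\ref{app:hide}, shows that they do not.

\begin{lemma}\label{lem:hide}
Suppose a deterministic algorithm reads the tables $T-1$ times in the order $T,T-1,\dots,1$, keeping $S$ bits between tables. Then the joint law of $\omega$ and the final state is within total variation distance $0.03$ of a law under which $(m_{T-1},a_T)$ is uniform and independent of the pair formed by the final state and the rest of $\omega$.
\end{lemma}

We call the second law \emph{ideal}.

\subsection{From tables to data}\label{sec:data}

For $\kappa\in\mathcal K_t$, let $\kappa_{\le s}$ be its restriction to positions at most $s$. The \emph{center} of its slab is
\[
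P_t(\kappa)=\sum_{s\in J(t)}\frac{K^{E(t,s)}}{B}\Bigl(\kappa_s+\frac{Z_{t,s}(\kappa_{\le s})}{2Q}\Bigr).
\]

\begin{lemma}\label{lem:centers}
If $\kappa<\kappa'$, then $P_t(\kappa')-P_t(\kappa)\ge10T$. If $\omega$ is regular, then $|\ip{u_t}{w^\circ}-P_t(\kappa^t)|\le T$.
\end{lemma}

\begin{proof}
Let $s$ be the first position at which the keys differ. The earlier terms of the two centers agree, and term $s$ increases by at least $K^{E(t,s)}/(2B)$. By Lemma~\ref{lem:scales}, every later term lies in $[0,K^{E(t,s)-1})$. The difference is therefore at least $K^{E(t,s)-1}(100T^3-T)\ge10T$.

For regular $\omega$, term $s$ of $P_t(\kappa^t)$ equals $K^{E(t,s)}(\xi_s+\delta_{t,s}/(2QB))$. Since $K^{E(t,s)}\le Q$, it is within $1$ of $\sum_{s^-<s'\le s}K^{E(t,s')}\xi_{s'}$. The blocks $(s^-,s]$ partition $\{1,\dots,t-1\}$, and each remaining term of (\ref{eq:projection}) lies in $[0,1)$.
\end{proof}

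For $\kappa\in\mathcal K_t$, let $\iota_t(\kappa)$ be the number of smaller keys minus the number of larger keys. For $t<T$, let $\kappa^+\in\mathcal K_{t+1}$ have the digit $V_t(\kappa)$ at position $t$ and agree with $\kappa$ at its other positions. Then $(\kappa^t)^+=\kappa^{t+1}$. Set
\[
\Lambda=2nTB^rQ,\qquad\lambda_t=\Lambda^{T+2-t},\qquad
q_t(\kappa)=\lambda_{t+1}\,\iota_{t+1}(\kappa^+)\,u_{t+1},
\]
with $q_t=0$ for the last table. Each key gives two LAD instances, with residuals
\begin{equation}\label{eq:residuals}
h^\pm_{t,\kappa}(w)=\lambda_t\bigl(\ip{u_t}{w}-P_t(\kappa)\pm3T\bigr)\mp\ip{q_t(\kappa)}{w}.
\end{equation}
They have integer coefficients and depend on table $t$ alone. We call this the \emph{basic system}.

The \emph{extended system} has an extra coordinate and a fixed last table $T+1$ with keys $0<1$. Put $u_{T+1}=e_{d+1}$, $P_{T+1}(0)=-5T$ and $P_{T+1}(1)=5T$. For $\kappa\in\mathcal K_T$, put $\kappa^+=V_T(\kappa)\bmod2$, so that $\kappa^{T+1}=a_T\bmod2$. Finally, set $w^\circ_{d+1}=P_{T+1}(\kappa^{T+1})$. Lemma~\ref{lem:centers} also holds for this table.

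Either system has $n_0\le3TB^r$ residuals, and (\ref{eq:regime}) gives $n_0\le n/1000$. Since $\log\Lambda=O(T^2\log n)$, its bit length is $O(T^3\log n)$. Let $F$ be the sum of the absolute values of its residuals.

\begin{lemma}\label{lem:solution}
Let $\omega$ be regular, $0\le\epsilon\le1$ and $0\le n'\le n$.
\begin{enumerate}
\item In the basic system, every minimizer $\hat w$ of $F(w)+\frac\epsilon2\|w\|^2$ satisfies $|\ip{u_T}{\hat w-w^\circ}|\le4T$.
\item In the extended system, every minimizer $\hat w$ of $F(w)+\frac\epsilon2\|w\|^2+n'|w_{d+1}|$ has $\hat w_{d+1}>0$ if $a_T$ is odd and $\hat w_{d+1}<0$ if $a_T$ is even.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\ip{q_t(\kappa)}{w^\circ}|\le\lambda_{t+1}B^rTQ\le\lambda_t$. By Lemma~\ref{lem:centers}, the two residuals of a key are therefore positive at $w^\circ$ if $\kappa<\kappa^t$ and negative if $\kappa>\kappa^t$. For the true key, $h^+(w^\circ)>0>h^-(w^\circ)$. All these values have absolute value at least $\lambda_t\ge\Lambda$.

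Table $t$ thus contributes $2\lambda_t\iota_t(\kappa^t)u_t-2q_t(\kappa^t)$ to $\nabla F(w^\circ)$. These contributions telescope and $\iota_1=0$, so $\nabla F(w^\circ)=0$. Writing $\sigma_h$ for the sign of $h(w^\circ)$, we obtain
\[
F(w)=F(w^\circ)+2\sum_h[-\sigma_hh(w)]_+ .
\]
Write the objective as $F+\Psi$. The function $\Psi$ is convex and nonnegative. Since $\|w^\circ\|\le6T$, we have $\Psi(w^\circ)\le18T^2+5Tn<\Lambda$.

Suppose that $\sigma_hh(\hat w)<0$ for some $h$. Move from $\hat w$ to $\hat w+\theta(w^\circ-\hat w)$ with $\theta>0$ small. No term in the last display increases, the term of $h$ falls by at least $2\theta\Lambda$, and $\Psi$ grows by at most $\theta\Psi(w^\circ)$. This contradicts optimality. Hence $\sigma_hh(\hat w)\ge0$ for all $h$.

For the true key of the last table $t$, where $q_t=0$, this says that $|\ip{u_t}{\hat w}-P_t(\kappa^t)|\le3T$. Both statements follow.
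\end{proof}

\begin{theorem}\label{thm:lad}
Assume (\ref{eq:regime}). On $n$ instances of bit length $O(T^3\log n)$, with $C=1$ and memory $S$, at least $T$ scans are needed
\begin{enumerate}
\item to solve LAD in dimension $d$, with or without the regularizer;
\item by any effective screening rule for LAD in dimension $d+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
List the instances of tables $T,\dots,1$ in this order, followed by all fixed instances. Suppose that $T-1$ scans suffice. Fix the coins so that the algorithm succeeds with probability at least $2/3$ on our random input. Lemma~\ref{lem:hide} now applies.

For part 1, pad the basic system with zero instances. Increasing $m_{T-1}$ by one increases $\ip{u_T}{w^\circ}$ by at least $K/(2QB)=100T^3/Q$. Under the ideal law, the output therefore satisfies the inequality of Lemma~\ref{lem:solution}(1) with probability at most $8T/(100T^3)+1/Q\le0.03$. Adding the total variation distance and the probability of an irregular secret bounds the success probability by $0.07$.

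For part 2, pad the extended system with $n'=n-n_0$ \emph{probes}, each with residual $w_{d+1}$. For regular $\omega$, all probes are non-support vectors. They make up more than $99\%$ of the input, so a successful test declares the sign of at least one. The probes are fixed instances, so the first such declaration is a function of the final state. By Lemma~\ref{lem:solution}(2), it gives the parity of $a_T$. As $B$ is even, the success probability is at most $1/2+0.03+0.01<2/3$.
\end{proof}

\section{Lower Bounds for SVM}\label{sec:svm}

We now transfer the construction to SVM, using one extra coordinate to supply the constant terms of the residuals. Since the DVI rule \cite{WWY} starts from the solution at a smaller parameter, we also allow a warm start.

\begin{theorem}\label{thm:svm}
Assume (\ref{eq:regime}). On $n$ instances of bit length $O(T^3\log n)$, with a suitable $C=\Theta(1/n)$ and memory $S$, at least $T$ scans are needed
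\begin{enumerate}
\item to solve SVM in dimension $d+1$;
\item by any effective screening rule for SVM in dimension $d+2$.
\end{enumerate}
This remains true if the exact solutions for all parameters $C_0\le C/4$ are given for free.
\end{theorem}

\begin{proof}
We may assume that $n$ is even, since an instance with $\bar x=0$ has constant loss. For part 1, take the basic system, $n'=0$ and $p=n/2-n_0$. For part 2, take the extended system, $n'=n/2-4n_0$ probes and $p=3n_0$. In both cases $p\ge3n_0$. Put $C=1/(n'+p)$.

Write each residual, including the probes, as $\ip{x}{w}-y$. Let $M$ be the least power of two that is at least $n$ and at least $2|y|$ for every residual. The SVM variables are $(v_0,v)$. For each residual, include the two instances $\bar x=(1\pm y/M,\ \mp x)$. Their losses are
\[
\bigl[1-v_0\pm(\ip{x}{v}-v_0y/M)\bigr]_+ .
\]
Also include $2p$ copies of $\bar x=(1,0)$. There are $n$ instances in all.

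On the hyperplane $v_0=1$, substitute $v=w/M$. Up to an additive constant and a positive factor, the objective becomes the one in Lemma~\ref{lem:solution}, with $\epsilon=(n'+p)/M$. Let $\hat w$ be its minimizer. We claim that $(1,\hat w/M)$ is the SVM solution when $\omega$ is regular.

Divide the objective by $C$. By optimality on the hyperplane, we can choose subgradients of its terms whose $v$-components sum to zero. In the $v_0$-component, the regularizer contributes $n'+p$. The probes contribute $-n'$, because $\hat w_{d+1}\ne0$ makes exactly one hinge of each pair active. The other pairs contribute a number in $[-3n_0,0]$. The copies of $(1,0)$ can contribute any number in $[-2p,0]$ without changing the $v$-component. Since $p\ge3n_0$, the total can be made zero, which proves the claim.

The SVM solution thus determines $\hat w$, and the sign of a probe instance determines the sign of $\hat w_{d+1}$. The proof of Theorem~\ref{thm:lad} now gives both bounds.

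Finally, let $C_0\le C/4$. The vectors $\bar x_i$ sum to $(n,0)$, and $C_0n\le5/8$. At the point $(C_0n,0)$ every margin is at most $15/16$. All hinges are therefore active and the gradient vanishes. So this point is the solution for $C_0$, and it does not depend on the tables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Theorems~\ref{thm:upperA} and~\ref{thm:upperB}. For fixed $d,r$ and $L=O(\log n)$, we have $n^{1/r}L^{O(1)}=o(n^{1/(r-1)})$. The lower bounds follow from Theorem~\ref{thm:lad} with parameters $(d,r-1)$ and Theorem~\ref{thm:svm} with parameters $(d-1,r-1)$. The asymptotic statements follow from $\binom ab\ge(a/b)^b$.
\end{proof}

\begin{corollary}
Consider algorithms whose memory is polynomial in $d$ and $L$. For both SVM and LAD, they need $2^{\Omega(d)}$ scans on some inputs with $\log n=O(d^2)$. For LAD in any fixed dimension $d$, with memory polynomial in $L$, the optimal number of scans is $\Theta((\log n/\log\log n)^d)$.
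\end{corollary}

\begin{proof}
For the first statement, take $r=d$ and $n=T^{cd}$. Then $2^d\le T\le4^d$ and $L=O(cT^3d^2)$, so (\ref{eq:regime}) holds for a large enough constant $c$.

For the second, take $r=\lfloor\varepsilon\log n/\log\log n\rfloor$. Then $T$ and $L$ are at most $(\log n)^{O(d)}$, while $n^{1/r}\ge(\log n)^{1/\varepsilon}$. So (\ref{eq:regime}) holds for a small enough constant $\varepsilon$, depending on $d$ and the memory bound. Theorem~\ref{thm:upperB} with $r=\lceil\log n/\log\log n\rceil$ gives the matching upper bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With memory about $n^{1/r}$, the number of scans needed to solve SVM or LAD exactly is exponential in $\min\{d,r\}$, up to a logarithmic factor in the exponent. For LAD in fixed dimension it is $\Theta(r^d)$, so prune-and-search is optimal. This separates both problems from linear programming and the hard-margin SVM. It also shows that a guarantee for screening in few scans must use more than the form of the problem, such as a nearby warm start, low precision or an assumption on the data.

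Three questions remain open. For SVM in fixed dimension, our bounds leave the exponent of $r$ between $d-1$ and $d$. When $r$ is comparable to $d$, they leave the number of scans between $2^{\Omega(d)}$ and $2^{O(d\log d)}$. Finally, we do not know whether the rule of Theorem~\ref{thm:upperA} can be run in polynomial time.

\appendix

\section{Proof of Lemma~\ref{lem:search}}\label{app:search}

We use the following form of the Forster transform.

\begin{lemma}[{\cite{For,HKLM}; see \cite[Theorem 1.4]{DKT}}]\label{lem:forster}
Let $U$ be a nonempty finite set of nonzero rational vectors in $\R^D$. There are a subspace $\mathcal V$ containing at least $|U|/D$ of them and an inner product on $\mathcal V$ such that, with $\hat u=u/\|u\|$,
\[
\avg_{u\in U\cap\mathcal V}\,h(\hat u)^2\ge\frac{\|h\|^2}{2D}
\]
for every linear functional $h$ on $\mathcal V$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
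Identify $w\in\R^d$ with $(w,1)\in\R^D$, so that affine functions become linear. Put
\[
\zeta=\frac1{16D^2|G|},\qquad\eta=\frac{\zeta}{32D^2}.
\]
Place two points of $W$ in the same class if every $h\in G$ has the same sign at both and, when nonzero, the same value of $\lfloor\log_{1+\eta}|h|\rfloor$. The classes are determined by an arrangement of $O(|G|\ell/\eta)$ hyperplanes, so there are $(D|G|\ell)^{O(D)}$ of them. Fix a representative of each class. If $u$ represents $w$, then
\begin{equation}\label{eq:class}
|h(w-u)|\le\eta|h(u)|\qquad(h\in G).
\end{equation}
A node of the tree is a nonempty set $U$ of representatives, and the root contains all of them. We construct a test region for $U$ and a rule that deletes at least $|U|/(16D^2)$ representatives, but never the representative of $w$.

\emph{A center.} Apply Lemma~\ref{lem:forster}. From now on, averages are over $U\cap\mathcal V$, and $\|h\|$ is the norm of the restriction of $h$ to $\mathcal V$. Since $|h(\hat u)|\le\|h\|$, we have
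\begin{equation}\label{eq:spread}
\avg|h(\hat u)|\ge\|h\|/(2D).
\end{equation}
Let $k=\dim\mathcal V$. In an orthonormal basis of $\mathcal V$, draw $z$ uniformly from the centered cube of half-side $1/(8D\sqrt k)$, and put $q=\avg\hat u+z$. Then $\|z\|\le1/(8D)$ and $\|q\|\le2$. Every functional has a coefficient of absolute value at least $\|h\|/\sqrt k$, so
\[
\Pr\bigl[\,|h(q)|<\zeta\|h\|\,\bigr]\le8Dk\zeta\le\frac1{2|G|}.
\]
We can therefore fix $z$ such that $|h(q)|\ge\zeta\|h\|$ for all $h\in G$.

If $h$ is nonnegative on $\Omega_0$, then (\ref{eq:spread}) gives $h(q)\ge3\|h\|/(8D)$. Applying this to the constant $1$ and to the facets of $\Omega_0$ shows that $q$ is a positive multiple of a point of $\Omega_0$. Let $\Phi$ be the smallest closed face containing that point.

\emph{The test region.} Consider the compact symmetric convex set
\[
\mathcal M=\{y\in\R^D:\ |h(y)|\le|h(q)|\text{ for all }h\in G\}.
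\]
For $y\in\mathcal M$, each $h(q\pm y)$ is zero or has the sign of $h(q)$. Thus $q\pm y$ lies in the cone over $\Phi$. Choose a basis $y_1,\dots,y_e\in\mathcal M$ of the span of $\mathcal M$ with maximum volume. By Cramer's rule, every point of $\mathcal M$ has coefficients in $[-1,1]$ in this basis.

By Carath\'eodory's theorem, each $q\pm y_i$ is a nonnegative combination of at most $D$ vertices of $\Phi$. Let $\Delta$ be the convex hull of these at most $2D^2$ vertices. If $\psi\ge0$ on $\Delta$, then $|\psi(y_i)|\le\psi(q)$ for all $i$. Hence
\begin{equation}\label{eq:macbeath}
\psi(q)\ge0,\qquad|\psi(y)|\le D\psi(q)\le2D\|\psi\|\quad(y\in\mathcal M).
\end{equation}

\emph{The rule.} Suppose that $u\in U\cap\mathcal V$ represents $w$. By (\ref{eq:class}) and the choice of $q$, we have $|h(w-u)|\le(\eta/\zeta)\|u\|\,|h(q)|$ for all $h\in G$. So $(w-u)/\|u\|\in\mathcal M/(32D^2)$, and (\ref{eq:macbeath}) gives
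\[
\frac{\psi(w)}{\|u\|}\ge\psi(\hat u)-\frac{\|\psi\|}{16D}.
\]
Since $\psi(w)<0$, it is safe to delete every representative in $\mathcal V$ with $\psi(\hat u)\ge\|\psi\|/(16D)$.

If $\|\psi\|=0$, delete all of $U\cap\mathcal V$. Otherwise normalize so that $\|\psi\|=1$. Then $\avg\psi(\hat u)=\psi(q)-\psi(z)\ge-1/(8D)$. Together with (\ref{eq:spread}), this gives $\avg[\psi(\hat u)]_+\ge3/(16D)$. Consequently, at least a $1/(16D)$ fraction of $U\cap\mathcal V$ satisfies $\psi(\hat u)\ge1/(8D)$.

Round $\psi|_{\mathcal V}$ to a point $\tilde\psi$ of a fixed $1/(32D)$-net of the unit sphere, and delete the representatives in $\mathcal V$ with $\tilde\psi(\hat u)\ge3/(32D)$. This deletes all those with $\psi(\hat u)\ge1/(8D)$, and only ones with $\psi(\hat u)\ge1/(16D)$. The net has $D^{O(D)}$ points, which bounds the degree. Each step shrinks $U$ by a factor of $1-1/(16D^2)$ or better, which bounds the depth.
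\end{proof}

\section{Proof of Lemma~\ref{lem:scales}}\label{app:scales}

\begin{proof}
In a subtree of type $(j,k)$, the nodes of any one label have total weight at most $H(j,k)$. Indeed, by induction, the total is at most $g(j,k)+H(j,k-1)$ for label $j$, and at most $H(j-1,k)+H(j,k-1)$ for a smaller label. Hence $c_i(t)\le H$.

The numbers $2H(j,k)+1$ satisfy the recurrence and boundary conditions of the Delannoy numbers. Therefore
\[
2H+1=\sum_i2^i\binom di\binom ri\le2^{\min\{d,r\}}\,T\le T^2 .
\]
For $s<t$, $E(t,s)$ is the total weight of the nodes in $[s,t)$ with label $j(s)$, so it lies in $[1,H]$. For $s\ge t$ it is nonpositive, because each $c_i$ is nondecreasing.

Now let $s\in J(t)$ have type $(j,k)$. All nodes $s'$ with $s^-<s'<t$ lie in the subtree of $s$. Starting at $s$, the path to leaf $t$ turns right $e\ge1$ times, and then turns left or ends. These $e$ nodes are exactly the nodes of label $j$ in the subtree that precede $t$. So
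\[
E(t,s)=\sum_{l=k-e+1}^{k}g(j,l),
\]
and $E(t,s')$ is smaller for each of the others.

Every remaining node of the subtree that precedes $t$ lies in one of the left subtrees along this part of the path. These have types $(j-1,l)$ with $k-e\le l\le k$. For such a node $s'$,
\[
E(t,s')\le\sum_{l=k-e}^{k}H(j-1,l)<\sum_{l=k-e+1}^{k}\bigl(H(j-1,l)+H(j-1,l-1)+1\bigr)=E(t,s).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

\begin{proof}
We compare the real run with a run in which the planted cells are introduced one level per scan. In (\ref{eq:plant}), give the planted cell of $V_t$ level $t-1$, and give the planted cell of $Z_{t,s}$ level $s$. For $k\ge1$, table $t$ has cells of level $k$ only if $k\in J(t)$, and in particular only if $t>k$. All such cells have the address $\kappa^{k+1}$, whose last digit is $a_k$.

Let $\mu_t^k$ be the uniform law on those values of table $t$ that agree with $\omega$ in the planted cells of level at most $k$. Given $\omega$, the real tables are independent with laws $\mu_t^{T-1}$.

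\emph{The ideal run.} Step $(k,t)$ is the reading of table $t$ in scan $k$. Its \emph{message} is the state at the end of the step, and the \emph{transcript} is the list of all messages. Let $A_{t,k}$ be the set of values of table $t$ that produce its first $k$ messages from the corresponding incoming states. This set is determined by the transcript through step $(k,t)$, and $A_{t,0}$ contains all values. Given $\omega$, the real probability of a transcript is $\prod_t\mu_t^{T-1}(A_{t,T-1})$.

In the ideal run, $\omega$ is uniform, and step $(k,t)$ is executed on a fresh table drawn from $\mu_t^{k-1}(\,\cdot\mid A_{t,k-1})$. If the conditioning event has probability zero, a fixed message is sent. The law $\mu_t^{k-1}$ depends only on $\omega_{<k}$ and, when $t=k$, on $a_k$. Since the tables are read in decreasing order, the ideal run has two properties.
\begin{enumerate}
\item[(i)] The pair $(m_{T-1},a_T)$ is uniform given the transcript and the rest of $\omega$.
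\item[(ii)] For $t>k$, the triple $(a_k,m_k,a_{k+1})$ is uniform given $\omega_{<k}$ and the transcript through step $(k,t)$.
\end{enumerate}
By (i), it remains to bound the distance between the two runs.

\emph{The likelihood ratio.} Define
\[
p_{t,k}=\frac{\mu_t^{k-1}(A_{t,k})}{\mu_t^{k-1}(A_{t,k-1})},\qquad
\rho_{t,k}=\frac{\mu_t^{k}(A_{t,k})}{\mu_t^{k-1}(A_{t,k})}.
\]
Given $\omega$, the ideal probability of the transcript is $\prod_{t,k}p_{t,k}$. By telescoping, its real probability is $\prod_{t,k}p_{t,k}\rho_{t,k}$.

Let $\gamma=1/(100T^2)$. Call step $(k,t)$ \emph{good} if $p_{t,k}\ge\gamma2^{-S}$ and $\rho_{t,k}\ge1-\gamma$. In the ideal run, these ratios are well defined up to and including the first step that is not good. We show that any given step is that first step with probability at most $2\gamma$.

There are at most $2^S$ messages, so the condition on $p_{t,k}$ fails with probability at most $\gamma$. If $k\notin J(t)$, then $\rho_{t,k}=1$. So let $k\in J(t)$, and fix $\omega_{<k}$ and the transcript through step $(k,t)$. This fixes $\mu=\mu_t^{k-1}$ and $A=A_{t,k}$. If the earlier steps were good and $p_{t,k}\ge\gamma2^{-S}$, then
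\begin{equation}\label{eq:large}
\mu(A)=p_{t,k}\prod_{k'<k}p_{t,k'}\rho_{t,k'}\ge(\gamma2^{-S-1})^T\ge e^{-5ST^2}.
\end{equation}
We may therefore restrict attention to conditionings with $\mu(A)\ge e^{-5ST^2}$. For these, $\nu=\mu(\,\cdot\mid A)$ has relative entropy at most $5ST^2$ with respect to $\mu$.

For each digit $a$, let $Y_a$ be the block of one or two cells of table $t$ that would be planted at level $k$ if $a_k=a$. These $B$ blocks are disjoint, and under $\mu$ they are independent and uniform. Let $\phi_a$ be the density of $Y_a$ under $\nu$ with respect to the uniform law. Relative entropy with respect to a product measure is superadditive, so
\[
\sum_{a=0}^{B-1}\mathbb E_y\bigl[\phi_a(y)\ln\phi_a(y)-\phi_a(y)+1\bigr]\le5ST^2,
\]
where $y$ is uniform.

By Bayes' rule, $\rho_{t,k}=\phi_{a_k}(y^*)$, where the planted value $y^*$ consists of $(m_k+\delta_{t,k})\bmod Q$ and, if $t=k+1$, the digit $a_{k+1}$. The offset $\delta_{t,k}$ is fixed by $\omega_{<k}$, so $(a_k,y^*)$ is uniform by (ii). The function $x\ln x-x+1$ is nonnegative, and it is at least $\gamma^2/2$ for $x\le1-\gamma$. Markov's inequality gives
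\[
\Pr[\rho_{t,k}<1-\gamma]\le\frac{10ST^2}{B\gamma^2}=\gamma .
\]

There are fewer than $T^2$ steps. With ideal probability at least $1-2\gamma T^2=0.98$, all of them are good. For each such outcome, the real probability is at least $(1-\gamma)^{T^2}\ge0.99$ times the ideal probability. The total variation distance is therefore at most $0.03$.
\end{proof}

\end{document}
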